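# Multi-facet Contextual Bandits: The Number of Facets Is an Additive Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-facet contextual bandit, the learner plays one arm from each of $K$ bandits and earns an unknown Lipschitz function of the $K$ sub-rewards. Ban, He and Cook introduced this problem and gave a regret bound of $\widetilde{\mathcal O}(K\widetilde P\sqrt T)$ when every sub-reward is observed, where $\widetilde P$ is the effective dimension of the neural tangent features. We show that $K$ need not multiply $\sqrt T$. Our algorithm, ProFa, probes each arm with probability proportional to its squared interpolation residual. If each sub-reward is revealed with probability at least $p$, its regret is
$$\widetilde{\mathcal O}\Big(\sqrt{\widetilde P\,T\min\{\widetilde P,K\}}+K\widetilde P/p\Big).$$
We prove lower bounds that match both terms up to logarithmic factors. We also show that noisy sub-rewards change the optimal dependence on $K$ and $T$ to $\sqrt{KT}$.

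## 1 Introduction

Many recommendations are bundles. A retailer promotes one product from each of several categories, and a physician combines a drug, a diet and an exercise plan. The bundle is judged as a whole, and feedback on its parts arrives only some of the time.

Ban, He and Cook [1] model this as a *multi-facet contextual bandit*. Each of $K$ bandits offers a set of arms, and the learner plays one arm from each. Every played arm has a sub-reward, which is an unknown deterministic function of its context. The final reward is an unknown function of the sub-rewards, plus noise. Their algorithm, MuFasa, adds up the confidence widths of $K+1$ networks. Their main result [1, Theorem 5.4] is
$$\mathbf{Reg}=\widetilde{\mathcal O}\Big((\bar CK+1)\sqrt{\widetilde PT}\,\big(\sqrt{\widetilde P}+\sqrt\lambda S\big)\Big),\tag{1}$$
where $\bar C$ is a Lipschitz constant, $S$ a norm bound and $\lambda$ a regularization parameter.

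This bound charges a full bandit problem to each facet. It is trivial once $\widetilde P\ge\sqrt T$. It also requires all sub-rewards, although missing ones are a main motivation for the model. We address all three points. Treating $\bar C,S,\lambda$ as constants, our contributions are as follows.

(1) **Algorithm.** ProFa (*probing facets*) combines layered elimination with random probes. The probes control the actual prediction error on all surviving arms, played or not. This error can be far smaller than the confidence widths.

(2) **Regret bound.** ProFa has regret $\widetilde{\mathcal O}(\sqrt{\widetilde PT\min\{\widetilde P,K\}}+K\widetilde P/p)$ (Theorem 5.4). In the convention of [1], which suppresses $\widetilde P$, this improves $\widetilde{\mathcal O}((K+1)\sqrt T)$ to $\widetilde{\mathcal O}(\sqrt T+K)$. Missing sub-rewards affect only the additive term.

(3) **Noisy sub-rewards.** If the sub-rewards are measured with noise, a variant has regret $\widetilde{\mathcal O}(\widetilde P\sqrt{KT/p})$ (Theorem 5.5).

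(4) **Lower bounds.** Both terms in contribution (2) are necessary in the worst case over feature maps, and so is the factor $\sqrt{KT}$ in contribution (3) (Theorem 5.6).

## 2 Related Work

**Linear and kernel bandits.** Auer [3] introduced the splitting of data into levels so that the design of each level is independent of its own noise. The method was developed for ridge regression in [4] and for kernels in [5], and we use it here. One of our lower bounds adapts the hypercube argument for linear bandits [6].

**Neural bandits.** NeuralUCB [2], on which [1] builds, has regret $\widetilde{\mathcal O}(\widetilde P\sqrt T)$. For a single bandit with finitely many arms, $\widetilde{\mathcal O}(\sqrt{\widetilde PT})$ is attainable [7, 8]. Deb et al. [9] use the reduction to online regression of [10], whose cost is polynomial in the number of actions. Here that number is exponential in $K$.

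**Combinatorial and composite rewards.** Combinatorial neural bandits [11, 12] assume a monotone reward, and the optimal semi-bandit bounds of [13] assume an additive one. Our final reward is unknown and need not be monotone. For nested kernel functions with separately queried components, Xu et al. [14] obtain a sum of per-component regrets, as in (1). We know of no earlier improvement of (1) in its own setting.

**Exact observations.** Li and Scarlett [15] and Iwazaki [16] analyze noise-free kernel bandits through the sum of posterior standard deviations. That sum cannot give our bound. For $T$ orthogonal arms of norm $T^{-1/2}$ it equals $\sqrt T$, although the log-determinant at $\lambda=1$ is at most one. Our probing rule instead borrows residual-based sampling from online low-rank approximation [17]. The link between such sampling and determinants appears in [18]. Random probing under exact but partial feedback goes back to apple tasting [19].

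## 3 Problem Definition

There are $T\ge2$ rounds. In round $t$, bandit $k\in[K]$ offers a set $\mathbf X_t^k$ of at most $n$ arms, where $n\ge 2$. The sets are arbitrary and are fixed before play, as the representation lemma in [1, 2] also requires. The learner sees them one round at a time.

The learner selects $\mathbf X_t=(\mathbf x_t^1,\dots,\mathbf x_t^K)$ from $\mathbf S_t=\prod_k\mathbf X_t^k$. As in [1, Section 3], the sub-rewards and the final reward are
$$r_t^k=h_k(\mathbf x_t^k),\qquad R_t=\mathcal H(\mathbf X_t)+\epsilon_t,\qquad \mathcal H(\mathbf X)=H\big(h_1(\mathbf x^1),\dots,h_K(\mathbf x^K)\big).$$
The $\epsilon_t$ are i.i.d. centered Gaussians of variance at most one. The regret is
$$\mathbf{Reg}=\sum_{t=1}^T\Big(\max_{\mathbf X\in\mathbf S_t}\mathcal H(\mathbf X)-\mathcal H(\mathbf X_t)\Big).$$

We normalize so that $h_k$ takes values in $[-1,1]$ and $H:[-1,1]^K\to[-1,1]$. We make two assumptions.

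1. **Lipschitz continuity.** $|H(\mathbf z)-H(\mathbf z')|\le\bar C\|\mathbf z-\mathbf z'\|_2$.
2. **Representation.** There are known maps $\phi_0,\dots,\phi_K$ into Hilbert spaces, and unknown $\theta_0,\dots,\theta_K$ of norm at most $S$, such that $H=\langle\phi_0,\theta_0\rangle$ and $h_k=\langle\phi_k,\theta_k\rangle$.

If $\phi_k$ is the gradient of a network at initialization divided by the square root of its width, Assumption 2 is the representation used in [1, Lemmas 5.1 and 5.2]. The analysis in [1] applies it to $H$ at data-dependent predicted inputs; we assume it on the whole cube. One may also take the feature map of the infinite-width neural tangent kernel (NTK), or of any other kernel.

**Availability of sub-rewards.** After playing, the learner sees $R_t$ and the values $r_t^k$ for $k$ in a random set $O_t\subseteq[K]$. The process $(O_t)$ is independent of the noise and of the learner's coins, and
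$$\mathbb P(k\in O_t\mid O_1,\dots,O_{t-1})\ge p_k>0.$$
Any correlation across facets is allowed. Let $p=\min_kp_k$. The bound (1) concerns $p=1$.

**Effective dimension.** Fix $\lambda>0$. For $k\in[K]$, let $\mathbf M_k$ be the Gram matrix under $\phi_k$ of all arms offered by bandit $k$, with repetitions. Let $\mathbf M_0$ be the Gram matrix under $\phi_0$ of the at most $T$ predicted sub-reward vectors on which the algorithm fits $H$. Set
$$\Gamma_k=\log\det(\mathbf I+\mathbf M_k/\lambda),\qquad \widetilde P=\max\Big\{1,\ \max_{0\le k\le K}\frac{\Gamma_k}{\log(1+nT/\lambda)}\Big\}.$$
Counting all offered arms follows [2]. The definition in [1] is taken from [2] but is written for a sequence of $T$ contexts. Theorems 5.5 and 5.6(iv) treat the reading in which only played arms count.

The notation $\widetilde{\mathcal O}$ hides powers of logarithms of $n,K,T,1/\lambda$ and of the inverse failure probability $1/\delta$.

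## 4 Proposed Algorithm

For $\delta\in(0,1)$, put
$$L=\lceil\log_2T\rceil,\qquad\Delta_\ell=2^{-\ell},\qquad\iota=\log\frac{3L(T+K)}\delta>1.$$
ProFa has levels $\ell\in[L]$, which share no data. Level $\ell$ keeps a list $D_\ell^k$ of arms and sub-rewards for each bandit $k$. It also keeps a list $\Psi_\ell$ of pairs $(\mathbf z_i,R_i)$, where $\mathbf z_i$ is a predicted sub-reward vector. All lists start empty. The quantities below refer to their current contents.

### 4.1 Reward model

Let $\Pi_\ell^k$ be the orthogonal projector onto the span of the features of the arms in $D_\ell^k$. The vector $\Pi_\ell^k\theta_k$ is the minimum-norm interpolant of $D_\ell^k$, so the learner can compute it. Define
$$f_\ell^k(\mathbf x)=\operatorname{clip}_{[-1,1]}\langle\phi_k(\mathbf x),\Pi_\ell^k\theta_k\rangle,\qquad\sigma_\ell^k(\mathbf x)=\|(\mathbf I-\Pi_\ell^k)\phi_k(\mathbf x)\|,$$
and write $\mathbf f_\ell(\mathbf X)=(f_\ell^k(\mathbf x^k))_{k\in[K]}$.

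The final reward is fitted by ridge regression on $\Psi_\ell$:
$$\mathbf A_\ell=\lambda\mathbf I+\sum_i\phi_0(\mathbf z_i)\phi_0(\mathbf z_i)^\top,\qquad F_\ell(\mathbf z)=\Big\langle\phi_0(\mathbf z),\mathbf A_\ell^{-1}\sum_iR_i\phi_0(\mathbf z_i)\Big\rangle.$$
The assembled predictor is $\mathcal F_\ell=F_\ell\circ\mathbf f_\ell$. Thus the networks are used in linearized form, and everything can be computed from Gram matrices.

### 4.2 Confidence bound

The algorithm takes a parameter $E$, a budget for the squared error of the predicted sub-rewards. Define
$$b(G)=\sqrt{\min\{G,\,2K\log n\}+2\iota}+\sqrt\lambda S,$$
$$\beta_\ell=b\big(\log\det(\mathbf A_\ell/\lambda)\big)+\sqrt{E\Delta_\ell},\qquad u_\ell(\mathbf z)=\|\phi_0(\mathbf z)\|_{\mathbf A_\ell^{-1}}.$$

### 4.3 Arm selection and training

**Algorithm 1 (ProFa), round $t$.** Set $\mathcal A_1=\mathbf S_t$. For $\ell=1,\dots,L$, do the following.

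1. **Probe.** Consider the pairs $(k,\mathbf x)$ such that $\mathbf x$ is the $k$-th arm of some member of $\mathcal A_\ell$. Give each the weight
$$w(k,\mathbf x)=\frac{\sigma_\ell^k(\mathbf x)^2}{\lambda\Delta_\ell},$$
and let $W$ be the total weight. Draw $(k,\mathbf x)$ with probability $q(k,\mathbf x)=w(k,\mathbf x)/\max\{1,W\}$, and draw nothing with the remaining probability. If $(k,\mathbf x)$ is drawn, play a member of $\mathcal A_\ell$ whose $k$-th arm is $\mathbf x$, append $(\mathbf x,r_t^k)$ to $D_\ell^k$ if $k\in O_t$, and end the round.
2. **Fit.** If some $\mathbf X\in\mathcal A_\ell$ has $\beta_\ell u_\ell(\mathbf f_\ell(\mathbf X))>\Delta_\ell$, play it, append $(\mathbf f_\ell(\mathbf X),R_t)$ to $\Psi_\ell$, and end the round.
3. **Eliminate.** Set $\mathcal A_{\ell+1}=\{\mathbf X\in\mathcal A_\ell:\mathcal F_\ell(\mathbf X)\ge\max_{\mathcal A_\ell}\mathcal F_\ell-4\Delta_\ell\}$.

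If the loop finishes, play a member of $\mathcal A_{L+1}$. All free choices follow a fixed ordering of $\mathbf S_t$.

## 5 Regret Analysis

The analysis rests on three lemmas, proved in the Appendix. If round $t$ reaches level $\ell$ and does not probe there, let
$$\eta_{t,\ell}=\max_{\mathbf X\in\mathcal A_\ell}\big|H(\mathbf f_\ell(\mathbf X))-\mathcal H(\mathbf X)\big|.$$
Otherwise let $\eta_{t,\ell}=0$. Also let
$$E_0=4\iota\lambda\bar C^2S^2\sum_{k=1}^K\frac1{p_k}.$$

**Lemma 5.1 (number of probes).** With probability at least $1-2KLe^{-\iota}$, for all $k$ and $\ell$, bandit $k$ is probed at level $\ell$ at most $\frac2{p_k}(e\Gamma_k/\Delta_\ell+2\iota)$ times.

**Lemma 5.2 (error on all active arms).** With probability at least $1-KLe^{-\iota}$, for all $\ell$ we have $\sum_{t=1}^T\eta_{t,\ell}^2\le E_0\Delta_\ell$.

**Lemma 5.3 (confidence bound).** With probability at least $1-3TLe^{-\iota}$, the following holds whenever a round reaches a level $\ell$. For every $\mathbf X\in\mathcal A_\ell$ and $\mathbf z=\mathbf f_\ell(\mathbf X)$,
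$$|F_\ell(\mathbf z)-H(\mathbf z)|\le\Big(b\big(\log\det(\mathbf A_\ell/\lambda)\big)+\|\mathbf c\|_2\Big)u_\ell(\mathbf z),$$
where $c_i=\mathcal H(\mathbf X_i)-H(\mathbf z_i)$ for the rounds $i$ stored in $\Psi_\ell$.

The bound in Lemma 5.2 involves no dimension and no power of $T$. This is what makes the cost of the facets additive.

**Theorem 5.4.** Let $E\ge E_0$. With probability at least $1-\delta$, ProFa satisfies
$$\mathbf{Reg}\le112\,b(\Gamma_0)\sqrt{\Gamma_0T}+(56\Gamma_0+4)LE+\sum_{k=1}^K\frac{77L\Gamma_k+56\iota}{p_k}+7.$$
In particular, for $E=E_0$,
$$\mathbf{Reg}=\widetilde{\mathcal O}\Big(\sqrt{\widetilde PT}\Big(\sqrt{\min\{\widetilde P,K\}}+\sqrt\lambda S\Big)+(1+\lambda\bar C^2S^2)\,\widetilde P\sum_{k=1}^K\frac1{p_k}\Big).\tag{2}$$

*Proof.* By the choice of $\iota$, the three lemmas hold together with probability at least $1-\delta$. We work on that event.

A round $i$ stored in $\Psi_\ell$ has $|c_i|\le\eta_{i,\ell}$, so $\|\mathbf c\|_2^2\le E\Delta_\ell$. Hence, whenever round $t$ eliminates at level $\ell$, Lemma 5.3 and the failure of the test in step 2 give
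$$|\mathcal F_\ell(\mathbf X)-\mathcal H(\mathbf X)|\le\Delta_\ell+\eta_{t,\ell}\qquad\text{for all }\mathbf X\in\mathcal A_\ell.\tag{3}$$

*Regret of one round.* Fix $t$ and put $v_\ell=\max_{\mathcal A_\ell}\mathcal H$. Consider an elimination at level $\ell$, and abbreviate $\Delta=\Delta_\ell$ and $\eta=\eta_{t,\ell}$.

If $\eta\le\Delta$, then by (3) the best member of $\mathcal A_\ell$ survives, so $v_{\ell+1}=v_\ell$. If $\eta>\Delta$, the maximizer of $\mathcal F_\ell$ still survives, so
$$v_\ell-v_{\ell+1}\le2(\Delta+\eta)\le4\eta^2/\Delta.$$
In both cases, every survivor $\mathbf X$ satisfies
$$v_\ell-\mathcal H(\mathbf X)\le6\Delta+2\eta\le7\Delta+\eta^2/\Delta.\tag{4}$$

Say that the round ends at level $L+1$ if the loop finishes. By telescoping, a round that ends at level $s\ge2$ has regret at most
$$14\Delta_s+4\sum_{\ell=1}^L\eta_{t,\ell}^2/\Delta_\ell.$$
This also holds for $s=1$, since the regret of a round is at most $2$. By Lemma 5.2, the second term sums over all rounds to at most $4LE$. It remains to sum $14\Delta_s$.

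*Finished loops and probes.* Rounds ending at level $L+1$ contribute at most $14\Delta_{L+1}T\le7$. By Lemma 5.1 and $\sum_\ell\Delta_\ell\le1$, probes contribute at most $\sum_k(77L\Gamma_k+56\iota)/p_k$.

*Fits.* The Gram matrix of $\Psi_\ell$ is a principal submatrix of $\mathbf M_0$, so $\log\det(\mathbf A_\ell/\lambda)\le\Gamma_0$ at all times. Therefore
$$\beta_\ell^2\le B_\ell:=2b(\Gamma_0)^2+2E\Delta_\ell.$$
Each fit multiplies $\det(\mathbf A_\ell/\lambda)$ by $1+u_\ell^2>1+\Delta_\ell^2/B_\ell$. Since $\log(1+x)\ge x/2$ on $[0,1]$, the number $N_\ell$ of fits at level $\ell$ satisfies
$$N_\ell\le2\Gamma_0B_\ell/\Delta_\ell^2.\tag{5}$$
As $N_\ell\le T$ too,
$$\Delta_\ell N_\ell\le\min\{\Delta_\ell T,\ 4\Gamma_0b(\Gamma_0)^2/\Delta_\ell\}+4\Gamma_0E.$$
For any $Q\ge0$, splitting the levels at $\Delta_\ell=\sqrt{Q/T}$ and summing two geometric series gives
$$\sum_\ell\min\{\Delta_\ell T,\ Q/\Delta_\ell\}\le4\sqrt{QT}.\tag{6}$$
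So fits contribute at most $112\,b(\Gamma_0)\sqrt{\Gamma_0T}+56\Gamma_0LE$. Adding the contributions proves the theorem. ∎

**Comparison with (1).** Take $p=1$ and constant $\bar C,S,\lambda$. Up to logarithms, the first term of (2) is smaller than (1) by a factor $\max\{K,\sqrt{K\widetilde P}\}$, and the second by a factor $\sqrt T$. For fixed $K$ and $n$, (2) is sublinear whenever $\widetilde P\le T^{1-c}$ for some $c>0$. This matters for the ReLU NTK, whose effective dimension on the sphere in $\mathbb R^d$ has the worst-case bound $\widetilde{\mathcal O}(T^{1-1/d})$ [7].

**Unknown $\bar C$ and $p$.** These enter ProFa only through $E$. Suppose we take $E=\sqrt T$. If $E_0\le\sqrt T$, Theorem 5.4 applies. Otherwise $\mathbf{Reg}\le2T\le2E_0^2$. Thus, for constant $\bar C,S,\lambda$, the regret is $\widetilde{\mathcal O}(\widetilde P\sqrt T+K\widetilde P/p+K^2/p^2)$ without knowledge of $\bar C$ or $p$.

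The next theorem allows measurement noise in the sub-rewards and counts only played arms. Let $\Gamma_k'$ be defined like $\Gamma_k$, but on the $T$ arms played in bandit $k$.

**Theorem 5.5.** Suppose each revealed sub-reward is perturbed by independent centered Gaussian noise of variance at most one (possibly zero), with $R_t$ as before. Let $\bar C\ge1$. Let $\gamma\ge1$ be a known upper bound on $\Gamma_0$ over all sequences of at most $T$ inputs. Put $\alpha=\sqrt{2\log(nK)+2\iota}+\sqrt\lambda S$. A variant of ProFa satisfies, with probability at least $1-2\delta$,
$$\mathbf{Reg}\le64\sqrt{QT}+8,\qquad Q=8\gamma\, b(\gamma)^2+\frac1p\Big(32\gamma\bar C^2\alpha^2\sum_{k=1}^K\Gamma_k'+\iota\Big).$$

When $\gamma$ and the $\Gamma_k'$ are $\widetilde{\mathcal O}(\widetilde P)$, this is $\widetilde{\mathcal O}(\widetilde P\sqrt{KT/p})$. At $p=1$ it still improves (1) by a factor $\sqrt K$.

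**Theorem 5.6.** Let $\bar C=S=\lambda=1$, and let the final reward have unit noise variance. In each case below, every algorithm has the stated expected regret on some instance whose features have norm at most one.

(i) Let $d\ge2$, $d^{1-K}\le p\le1$ and $g=1+\lceil\log_d(1/p)\rceil$. With $n=d$ and $\widetilde P\le d$,
$$\mathbb E\,\mathbf{Reg}\ge\frac14\min\Big\{T,\frac{Kd}{16g^2p}\Big\}.$$

(ii) Let $d\ge1$ and $T\ge d^3$. With $n=2$, $p=1$ and $\widetilde P\le d$,
$$\mathbb E\,\mathbf{Reg}\ge\frac3{64}\sqrt{dT\min\{d,K\}}.$$

(iii) Let $T\ge K$. With unit-variance noise on the sub-rewards, $n=2$, $p=1$ and one-dimensional features, $\mathbb E\,\mathbf{Reg}\ge\sqrt{KT}/20$.

(iv) Let $T\ge K$. With exact sub-rewards, $n=2T$, $p=1$, one-dimensional $\phi_0$ and all $\Gamma_k'\le1$, $\mathbb E\,\mathbf{Reg}\ge\sqrt{KT}/2$.

Take $\delta=1/T$ in Theorem 5.4 and combine it with (i) and (ii). For $n\ge d\ge2$, $T\ge d^3$ and $p\ge d^{1-K}$, the minimax regret over instances with $\widetilde P\le d$ is
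$$\min\Big\{T,\ \sqrt{dT\min\{d,K\}}+Kd/p\Big\},$$
up to powers of $\log(nKT/p)$. Parts (iii) and (iv) show that $\sqrt{KT}$ is the right order in Theorem 5.5. They also show that an additive bound must use exact sub-rewards and must take the unplayed arms into account.

## 6 Conclusion

In the multi-facet model, the $K$ sub-reward functions can be learned at an additive cost of $\widetilde{\mathcal O}(K\widetilde P/p)$. Only the final reward function contributes a factor $\sqrt T$. The resulting bound improves that of MuFasa in $K$ and in the effective dimension, covers missing sub-rewards, and is minimax optimal up to logarithms in the range stated above.

## 7 Appendix

We use one standard martingale inequality.

**Lemma 7.1.** Let $Y_1,\dots,Y_T\in[0,a]$ be adapted to a filtration, with conditional means $\mu_t$. With probability at least $1-e^{-\iota}$, $\sum_t\mu_t\le2(\sum_tY_t+a\iota)$.

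*Proof.* Since $e^{-y}\le1-y/2$ on $[0,1]$, the conditional mean of $e^{-Y_t/a}$ is at most $e^{-\mu_t/(2a)}$. Hence $\mathbb E\exp(\sum_t(\mu_t/2-Y_t)/a)\le1$. Apply Markov's inequality. ∎

**Proof of Lemma 5.1.** Fix $k$ and $\ell$, and put $\rho=\lambda\Delta_\ell$. The rows of $\mathbf M_k$ are indexed by pairs (round, offered arm). Fix a set $J=\{(t_1,\mathbf x_1),\dots,(t_m,\mathbf x_m)\}$ of such pairs with $t_1<\dots<t_m$. Let $\mathcal E_j$ be the event that the first $j$ entries of $D_\ell^k$ come from the first $j$ pairs of $J$.

The event $\mathcal E_{j-1}$ is decided before round $t_j$. For $\mathcal E_j$ to occur, the list must contain exactly those $j-1$ entries at the start of round $t_j$, and $(k,\mathbf x_j)$ must then be drawn. Since $q\le w$,
$$\mathbb P(\mathcal E_j)\le\mathbb P(\mathcal E_{j-1})\cdot\frac1\rho\operatorname{dist}^2\big(\phi_k(\mathbf x_j),\operatorname{span}\{\phi_k(\mathbf x_i):i<j\}\big).$$
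By Gram–Schmidt, the product of these squared distances is the principal minor $\det(\mathbf M_k)_{J,J}$.

Sum over $J$, and use the expansion $\det(\mathbf I+\mathbf N)=\sum_J\det\mathbf N_{J,J}$, whose terms are nonnegative for $\mathbf N\succeq0$. The final length of the list satisfies
$$\mathbb P(|D_\ell^k|\ge m)\le\sum_{|J|=m}\det(\mathbf M_k/\rho)_{J,J}\le e^{-m}\det(\mathbf I+e\mathbf M_k/\rho)\le\exp(e\Gamma_k/\Delta_\ell-m).$$
The last step applies $\log(1+cx)\le c\log(1+x)$, with $c=e/\Delta_\ell\ge1$, to each eigenvalue of $\mathbf M_k/\lambda$. So $|D_\ell^k|\le e\Gamma_k/\Delta_\ell+\iota$ except with probability $e^{-\iota}$.

Let $Y_t$ indicate that $D_\ell^k$ grows in round $t$. Condition on the past and on the learner's coins in round $t$. If the round probes $k$ at level $\ell$, then $Y_t$ has conditional mean at least $p_k$. By Lemma 7.1, the number of such probes is at most $2(|D_\ell^k|+\iota)/p_k$ except with probability $e^{-\iota}$. A union bound over $k,\ell$ finishes the proof. ∎

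**Proof of Lemma 5.2.** Fix $k$ and $\ell$, and drop these indices from $\Pi$, $\sigma$ and $f$. Define
$$\zeta(\mathbf x)=\langle(\mathbf I-\Pi)\phi_k(\mathbf x),\theta_k\rangle/\sigma(\mathbf x),$$
with $\zeta(\mathbf x)=0$ if $\sigma(\mathbf x)=0$. Clipping cannot increase the error, so
$$|f(\mathbf x)-h_k(\mathbf x)|\le\sigma(\mathbf x)|\zeta(\mathbf x)|.$$

Appending $\mathbf x$ to the list adds the orthogonal unit vector $(\mathbf I-\Pi)\phi_k(\mathbf x)/\sigma(\mathbf x)$ to the span. This increases $\|\Pi\theta_k\|^2$ by exactly $\zeta(\mathbf x)^2$. Let $Y_t\ge0$ be the increase in round $t$. Then $\sum_tY_t\le S^2$.

Let $\mu_t$ be the mean of $Y_t$ given the earlier rounds and the coins of levels $1,\dots,\ell-1$ in round $t$. By Lemma 7.1, except with probability $e^{-\iota}$,
$$\sum_t\mu_t\le2S^2(1+\iota)\le4\iota S^2.$$

If round $t$ reaches level $\ell$, then $\mu_t\ge p_k\sum_{\mathbf x}q(k,\mathbf x)\zeta(\mathbf x)^2$, where $\mathbf x$ ranges over the $k$-th arms of members of $\mathcal A_\ell$. If, in addition, no probe is drawn, then necessarily $W<1$, so $q=w$. In that case
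$$\sum_{\mathbf x}\big(f(\mathbf x)-h_k(\mathbf x)\big)^2\le\lambda\Delta_\ell\sum_{\mathbf x}q(k,\mathbf x)\zeta(\mathbf x)^2\le\frac{\lambda\Delta_\ell\,\mu_t}{p_k}.$$
Over all such rounds, the left side sums to at most $4\iota\lambda\Delta_\ell S^2/p_k$.

Finally, in these rounds Lipschitz continuity gives
$$\eta_{t,\ell}^2\le\bar C^2\sum_k\sum_{\mathbf x}\big(f_\ell^k(\mathbf x)-h_k(\mathbf x)\big)^2.$$
Sum over $t$ and take a union bound over $k,\ell$. ∎

**Proof of Lemma 5.3.** Draw independent copies $\epsilon_{t,\ell}$ of the noise for all $t$ and all $\ell\le L+1$. Use $\epsilon_{t,\ell}$ if round $t$ ends at level $\ell$. This does not change the law of the process.

Fix $\ell$. Condition on all coins, all sets $O_t$, and the noise of levels $1,\dots,\ell-1$. The final rewards stored at level $\ell$ are used only in its elimination step, which affects only later levels. In particular, $\beta_\ell$ and $u_\ell$ do not use them. By induction on $t$, the conditioning therefore determines:

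- which rounds reach level $\ell$, and their sets $\mathcal A_\ell$;
- the lists $D_\ell^k$, and hence $\mathbf f_\ell$;
- the rounds and the inputs $\mathbf z_i$ stored in $\Psi_\ell$.

The stored noises thus remain independent centered Gaussians.

Fix a round that reaches level $\ell$. Let $\Phi$ have rows $\phi_0(\mathbf z_i)^\top$, and let $\boldsymbol\epsilon$ be the vector of stored noises. The stored rewards are $\Phi\theta_0+\mathbf c+\boldsymbol\epsilon$. With $\phi=\phi_0(\mathbf z)$ and $u=u_\ell(\mathbf z)$,
$$F_\ell(\mathbf z)-H(\mathbf z)=\phi^\top\mathbf A_\ell^{-1}\Phi^\top\mathbf c-\lambda\phi^\top\mathbf A_\ell^{-1}\theta_0+\phi^\top\mathbf A_\ell^{-1}\Phi^\top\boldsymbol\epsilon.\tag{7}$$
Since $\Phi^\top\Phi\preceq\mathbf A_\ell$, we have $\|\Phi\mathbf A_\ell^{-1}\phi\|_2\le u$. So the first term is at most $u\|\mathbf c\|_2$ in absolute value; this is the usual bound for misspecified regression (see [20]). Since $\lambda\mathbf I\preceq\mathbf A_\ell$, the second is at most $\sqrt\lambda Su$ in absolute value.

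We bound the third term in two ways. First, it is Gaussian with variance at most $u^2$, and $|\mathcal A_\ell|\le n^K$. Except with probability $2e^{-\iota}$, its absolute value is at most $u\sqrt{2K\log n+2\iota}$ for all $\mathbf X\in\mathcal A_\ell$.

Second, by Cauchy–Schwarz its square is at most $u^2\,\boldsymbol\epsilon^\top\mathbf N\boldsymbol\epsilon$, where $\mathbf N=\Phi\mathbf A_\ell^{-1}\Phi^\top$. Since $\mathbf I-\mathbf N=(\mathbf I+\Phi\Phi^\top/\lambda)^{-1}$,
$$\mathbb E\exp\big(\tfrac12\boldsymbol\epsilon^\top\mathbf N\boldsymbol\epsilon\big)\le\det(\mathbf I-\mathbf N)^{-1/2}=\det(\mathbf A_\ell/\lambda)^{1/2}.$$
By Markov's inequality, $\boldsymbol\epsilon^\top\mathbf N\boldsymbol\epsilon\le\log\det(\mathbf A_\ell/\lambda)+2\iota$ except with probability $e^{-\iota}$. A union bound over rounds and levels finishes the proof. ∎

**Proof of Theorem 5.5.** Modify ProFa as follows. Let $f_\ell^k$ be the clipped ridge regression estimate on $D_\ell^k$. Its design operator is $\mathbf V_\ell^k=\lambda\mathbf I+\sum\phi_k\phi_k^\top$, and we write $u_\ell^k(\mathbf x)=\|\phi_k(\mathbf x)\|_{(\mathbf V_\ell^k)^{-1}}$. Set
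$$\beta_\ell=2b(\gamma),\qquad y_\ell=\Delta_\ell^2/(8\gamma\bar C^2\alpha^2)\le1.$$
Replace step 1 by this rule: if some $\mathbf X\in\mathcal A_\ell$ has $\sum_ku_\ell^k(\mathbf x^k)^2>y_\ell$, play it, append every revealed sub-reward to its list $D_\ell^k$, and end the round.

*Confidence.* Give each level its own sub-reward noise as well. The new probe test uses no reward of level $\ell$. Hence the arms stored in $D_\ell^k$ are determined by the sets $O_t$ and the noise of earlier levels. Apply (7) to each facet with $\mathbf c=0$, and take a union bound over the at most $nK$ arms of each round. Except with probability $2TLe^{-\iota}$, we have $|f_\ell^k-h_k|\le\alpha u_\ell^k$ on the offered arms in all rounds and levels. Consequently,
$$\eta_{t,\ell}^2\le\bar C^2\alpha^2y_\ell=\Delta_\ell^2/(8\gamma).$$

Lemma 5.3 remains valid, since in its proof we may also condition on all sub-reward noise. The argument for (5) gives $N_\ell\le8\gamma b(\gamma)^2/\Delta_\ell^2$, so $\|\mathbf c\|_2\le b(\gamma)$. Thus (3) holds with $\eta_{t,\ell}\le\Delta_\ell$, and the best combination is never eliminated. By (4), a round ending at level $s$ has regret at most $16\Delta_s$.

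*Number of probes.* In a probe at level $\ell$, let
$$Y_t=\frac{\sum_{k\in O_t}u_\ell^k(\mathbf x_t^k)^2}{\sum_ku_\ell^k(\mathbf x_t^k)^2}\in[0,1],$$
whose conditional mean is at least $p$. In other rounds let $Y_t=0$. The probe increases $\sum_k\log\det(\mathbf V_\ell^k/\lambda)$ by at least $\log(1+y_\ell Y_t)\ge y_\ell Y_t/2$. Therefore $\sum_tY_t\le2\sum_k\Gamma_k'/y_\ell$. By Lemma 7.1, there are at most $(4\sum_k\Gamma_k'/y_\ell+2\iota)/p$ probes at level $\ell$, except with probability $e^{-\iota}$.

Altogether, at most $Q/\Delta_\ell^2$ rounds end at each level $\ell\le L$. By (6), $\mathbf{Reg}\le64\sqrt{QT}+16\Delta_{L+1}T\le64\sqrt{QT}+8$. The total failure probability is at most $6TLe^{-\iota}\le2\delta$. ∎

**Proof of Theorem 5.6.** In each part we draw the instance at random and bound the average regret. The facets are linear, with $\phi_k(\mathbf x)=\mathbf x$. A bandit is *idle* if it offers only the zero arm. Features of dimension at most $d$ and norm at most one give $\widetilde P\le d$.

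*Part (i).* The assumption on $p$ gives $g\le K$, and $d^{1-g}\le p$ by the definition of $g$. Form $\lfloor K/g\rfloor$ disjoint groups of $g$ bandits. Let
$$H(\mathbf z)=\max_G\min_{k\in G}z_k,$$
where $G$ ranges over the groups. This function is 1-Lipschitz. Take $\phi_0=H$ and $\theta_0=1$. Draw $\theta_1,\dots,\theta_K$ independently and uniformly from the basis vectors $\mathbf e_1,\dots,\mathbf e_d$.

Give each group in turn a block of $\tau=1+\lfloor d/(8gp)\rfloor$ rounds, stopping at time $T$. In its block, each bandit of the group offers $\mathbf e_1,\dots,\mathbf e_d$. At all other times it is idle. Independently in each round, all sub-rewards are revealed with probability $p$, and otherwise none are.

In the block of $G$, the mean final reward is $1$ if $\mathbf x_t^k=\theta_k$ for all $k\in G$, and $0$ otherwise. Consider a fictitious run with the same randomness, in which all sub-rewards and mean final rewards of this block are replaced by zero. That run is independent of $(\theta_k)_{k\in G}$. Hence:

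- it plays all $g$ correct arms together at some time in the block with probability at most $\tau d^{-g}\le\frac12+\frac18$;
- it plays some correct arm in a revealed round among the first $\tau-1$ with probability at most $(\tau-1)gp/d\le\frac18$.

With probability at least $1/4$, neither event occurs. The real run then makes the same plays and has regret $1$ in every round of the block. The blocks cover $\min\{T,\lfloor K/g\rfloor\tau\}$ rounds, and $\lfloor K/g\rfloor\tau\ge Kd/(16g^2p)$.

*Part (ii).* Put $j=\min\{d,K\}$, $B=\lfloor d/j\rfloor$, $\tau=\lfloor T/B\rfloor$ and $a=1/(4\sqrt\tau)$. Arms are scalars and $h_k(x)=x$, so the sub-rewards carry no information. For $i\in[B]$, let
$$s_i=\frac{2i-1}{2B},\qquad\Lambda_i(z)=\max\{0,\,1-2B|z-s_i|\}.$$
These tents vanish at $0$, and at most one is nonzero at any point. With independent uniform signs $\omega_{k,i}$, define
$$\phi_0(\mathbf z)=j^{-1/2}\big(\Lambda_i(z_k)\big)_{k\le j,\,i\le B},\qquad H(\mathbf z)=a\sum_{k\le j}\sum_{i\le B}\omega_{k,i}\Lambda_i(z_k).$$
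Then $\|\phi_0\|\le1$. Since $\tau\ge T/(2B)$ and $T\ge d^3$, we have $\|\theta_0\|=aj\sqrt B\le1$, hence $|H|\le1$. The Lipschitz constant is at most $2Ba\sqrt j\le\sqrt{B^3j/T}\le1$.

In the $i$-th block of $\tau$ rounds, each bandit $k\le j$ offers $\{0,s_i\}$. Otherwise bandits are idle. Each wrong choice in one bandit costs $a$.

Flipping $\omega_{k,i}$ changes the mean reward by at most $2a$, and only in block $i$. The Kullback–Leibler divergence between the two transcripts is thus at most $2a^2\tau=1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Each choice of bandit $k$ in block $i$ is wrong under exactly one of the two signs, so it is wrong with average probability at least $3/8$. Using $B\ge d/(2j)$,
$$\mathbb E\,\mathbf{Reg}\ge\tfrac38\,a\tau jB=\tfrac3{32}\,jB\sqrt\tau\ge\tfrac3{64}\sqrt{jdT}.$$

*Part (iii).* Put $\tau=\lfloor T/K\rfloor$ and $a=1/(5\sqrt\tau)$. Let $h_k(x)=a\omega_kx$ with independent uniform signs, and let $\phi_0=H=\max\{0,z_1,\dots,z_K\}$. Bandit $k$ offers $\{-1,1\}$ in the $k$-th block of $\tau$ rounds and is otherwise idle.

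In that block, flipping $\omega_k$ shifts the mean sub-reward by $2a$ and the mean final reward by $a$. The divergence is at most $5a^2\tau/2\le1/8$. As in (ii), $\mathbb E\,\mathbf{Reg}\ge\frac38a\tau K\ge\sqrt{KT}/20$.

*Part (iv).* Every bandit always offers $\mathbf e_i/\sqrt T$ for $i\in[2T]$. The Gram matrix of any $T$ played arms has trace one, so $\Gamma_k'\le1$. Draw the $\theta_k$ independently and uniformly from $\mathbf e_1,\dots,\mathbf e_{2T}$, and let
$$\phi_0=H=\operatorname{clip}_{[-1,1]}\Big(K^{-1/2}\sum_kz_k\Big).$$
Since $K\le T$, clipping is inactive on the realized sub-rewards.

Fix $k$ and condition on the other parameters. Until the learner plays the arm $\theta_k/\sqrt T$, its run agrees with the run in which $h_k=0$. That run tries at most $T$ of the $2T$ arms. So with probability at least $1/2$, the correct arm is never played, which costs $(KT)^{-1/2}$ in every round. Summing over rounds and bandits gives $\sqrt{KT}/2$. ∎

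### 7.1 Future Work

Three limitations remain. (1) Like MuFasa, ProFa enumerates $\mathbf S_t$, whose size is exponential in $K$. (2) The lower bounds are worst-case over feature maps, so a particular kernel such as the ReLU NTK may permit smaller regret. (3) With noisy sub-rewards, we have determined the dependence on $K$ and $T$, but not the best dependence on $\widetilde P$ and $p$.
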